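# Finite length theorems for averaged mappings and the split variational inclusion problem with definable data in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic iteration for the split variational inclusion problem is in general not a gradient method, so the Kurdyka-Łojasiewicz theory does not apply to it. We show that the main conclusion of that theory holds nevertheless. If an averaged mapping $T$ on a Euclidean space is definable in an o-minimal structure and has a fixed point, then its orbits have finite length and $\|T^{n+1}x-T^nx\|=o(1/n)$. If $T$ is semialgebraic, the rate is $O(n^{-1-\kappa})$ for some $\kappa>0$. If a definable $T$ satisfies a Hölder error bound with exponent $\theta\in(0,1)$, the iterates converge at the rate $O(n^{-\theta/(1-\theta)})$. This exponent is twice the known one, is optimal, and fails without definability. For semialgebraic data, a fixed resolvent parameter and the anchor weight $1/(n+1)$, we also prove finite length for Chuang's Halpern-Mann type algorithm and regularized method. Applications include the Douglas-Rachford method for every semidefinite program that has a primal-dual solution.

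**MSC:** 47H05; 47H09; 47J25; 90C25; 03C64

**Keywords:** split variational inclusion problem; averaged mapping; o-minimal structure; finite length; rate of convergence

## 1 Introduction

In 1994, Censor and Elfving [1] modeled certain inverse problems by one constraint on the unknown and another on its image. Let $C$ and $Q$ be closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Their problem reads

$$\text{(SFP)}\quad \text{Find } \bar x\in C \text{ with } A\bar x\in Q.$$

In 2002, Byrne [2] introduced the CQ algorithm for it. Replacing $C$ and $Q$ by the zero sets of maximal monotone mappings $B_1$ and $B_2$ gives the split variational inclusion problem

$$\text{(SFVIP)}\quad \text{Find } \bar x\in H_1 \text{ with } 0\in B_1\bar x \text{ and } 0\in B_2(A\bar x).$$

Write $J^B_\beta=(I+\beta B)^{-1}$. Moudafi [3] and Byrne, Censor, Gibali and Reich [4] proved weak convergence of

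$$x_{n+1}=J^{B_1}_\beta\bigl[x_n-\rho A^*(I-J^{B_2}_\beta)Ax_n\bigr]. \tag{1.1}$$

For $B_2=0$, this is the proximal point algorithm [5]. In 2013, Chuang [6] obtained strong convergence for the Halpern-Mann type algorithm

$$x_{n+1}=a_nu+b_nx_n+c_nJ^{B_1}_{\beta_n}\bigl[x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\bigr] \tag{1.2}$$

and for the regularized method

$$x_{n+1}=J^{B_1}_{\beta_n}\bigl[(1-a_n\rho_n)x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\bigr]. \tag{1.3}$$

In Euclidean spaces, where the problem arose, all three methods converge in norm, and the question is how fast. Iteration (1.1) has the form $x_{n+1}=Tx_n$ with $T$ averaged. Three kinds of answers are known for such iterations.

First, the residual $\|x_n-Tx_n\|$ is always $o(n^{-1/2})$, and the exponent cannot be improved in general [7-9]. Halpern's iteration has residual $O(1/n)$ [10], which is the optimal worst-case order [11].

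Second, suppose that $\operatorname{dist}(x,\operatorname{Fix}(T))\le M\|x-Tx\|^\theta$ with $0<\theta<1$. A semialgebraic $T$ with a fixed point satisfies such a bound on each bounded set. In 2017, Borwein, Li and Tam [12] derived from it the rate

$$\|x_n-\bar x\|=O\bigl(n^{-\theta/(2(1-\theta))}\bigr); \tag{1.4}$$

see also [13]. The corresponding residual bound is $O(n^{-1/(2(1-\theta))})$, which is not summable for $\theta\le1/2$.

Third, more is known for gradient methods. Following Łojasiewicz [14] and Kurdyka [15], Attouch, Bolte and Svaiter [16] showed that bounded proximal gradient sequences for definable functions have *finite length*, that is, $\sum_n\|x_{n+1}-x_n\|<\infty$. This approach has been applied to nonconvex versions of (SFP) [17, 18]. Related results for convex minimization and for projections are in [19, 20]. The argument of [16] needs an objective function, and (SFVIP) has none in general.

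In this paper, we prove finite length without an objective function. Let $T$ be an averaged mapping on $\mathbb R^m$ that is definable in an o-minimal structure and has a fixed point. Theorem 3.1 shows that its residuals are summable, uniformly on bounded sets of starting points. Under the error bound above, it doubles the exponent in (1.4). Examples show that the new exponent is optimal, and that (1.4) is optimal without definability, even in the plane. Section 4 treats (1.2) and (1.3) for semialgebraic data, a fixed resolvent parameter and the anchor weight $1/(n+1)$. In that setting the residual of (1.2) has exact order $1/n$ unless $u$ is a solution, so the residual of (1.1) is eventually smaller. Our constants depend on the mapping, as the examples in [9] require. General variable parameters $\beta_n$ and $\rho_n$ are not treated.

The idea of the proof is that a long orbit must keep turning, and can do so only where $I-T$ is nearly skew. We record each turn by three points. This is a definable condition, although the orbit is not definable. Monotonicity then prevents the angular velocity of such turns from changing along a short curve, while definability supplies short curves. The device of selecting an extremal definable curve and using its finite length comes from [15]; see also [21].

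## 2 Preliminaries

From now on, $H_1=\mathbb R^m$ and $H_2$ is a Euclidean space. A mapping $T:\mathbb R^m\to\mathbb R^m$ is *averaged* if $T=(1-\alpha)I+\alpha R$ with $0<\alpha<1$ and $R$ nonexpansive. For such a mapping, put

$$G:=I-T,\qquad q(x,y):=\langle x-y,Gx-Gy\rangle .$$

Nonexpansiveness of $R$ means that $\|Gx-Gy\|^2\le2\alpha q(x,y)$. Hence

$$\|Gx-Gy\|^2\le 2q(x,y),\qquad 2(1-\alpha)q(x,y)\le\|x-y\|^2-\|Tx-Ty\|^2. \tag{2.1}$$

Define $[x,y;x',y']:=\langle y-x,Gy'-Gx'\rangle+\langle y'-x',Gy-Gx\rangle$. Expanding gives

$$[x,y;x',y']=q(x,y')+q(y,x')-q(x,x')-q(y,y'). \tag{2.2}$$

**Lemma 2.1** [22, Chapters 4, 5 and 23]

(i) *Resolvents of maximal monotone mappings are averaged. Finite compositions and convex combinations of averaged mappings are averaged. If two averaged mappings have a common fixed point, the fixed points of their composition are their common fixed points.*

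(ii) *Let $T$ be averaged, $p\in\operatorname{Fix}(T)$ and $x_n=T^nx_0$. Then $\|x_n-p\|$ and $\|Gx_n\|$ are nonincreasing, $\sum_n\|Gx_n\|^2\le\frac{\alpha}{1-\alpha}\|x_0-p\|^2$, and $\{x_n\}$ converges to a fixed point.*

Let $\Omega$ be the solution set of (SFVIP). The next lemma combines Lemma 2.1(i) with [6, Lemmas 2.5, 2.6 and 3.1].

**Lemma 2.2** *Let $\Omega\ne\emptyset$, $\beta,\rho>0$ and $\rho\|A\|^2<2$. Then $U:=I-\rho A^*(I-J_\beta^{B_2})A$ is averaged, and $\operatorname{Fix}(J_\beta^{B_1}U)=\operatorname{Fix}(UJ_\beta^{B_1})=\Omega$. For $p\in\Omega$ and all $x$,*

$$\|J_\beta^{B_1}Ux-p\|^2\le\|x-p\|^2-\rho(2-\rho\|A\|^2)\|Ax-J_\beta^{B_2}Ax\|^2. \tag{2.3}$$

An *o-minimal structure* is a sequence of Boolean algebras of subsets of $\mathbb R^k$, $k\in\mathbb N$, with three properties. It contains the semialgebraic sets, it is stable under products and projections, and its subsets of $\mathbb R$ are the finite unions of points and intervals. We fix one and call its members *definable*. A mapping, possibly set-valued, is definable if its graph is. The semialgebraic sets form such a structure, and a larger one also contains the graph of the exponential function. Sets and mappings described by first-order formulas in definable data are definable. This covers compositions, resolvents, suprema and derivatives.

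**Lemma 2.3** [23, 24]

(i) *Every definable family of nonempty sets has a definable selection.*

(ii) *Let $\varphi$ be a definable real function on a subset of $\mathbb R^k\times\mathbb R$. There is $N$ such that, for each $\xi\in\mathbb R^k$, the domain of $\varphi(\xi,\cdot)$ splits into at most $N$ points and open intervals, and $\varphi(\xi,\cdot)$ is $C^1$ and monotone on each interval.*

**Lemma 2.4** [25, Corollary 2.6.7] *Let $f$ and $g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|\le M|f|^\theta$ for some $M>0$ and $\theta\in(0,1)$.*

Throughout the paper,

$$c:=\frac1{6400(m+1)^2}.$$

The next lemma quantifies the familiar fact that a continuous arc with orthogonal increments needs infinitely many dimensions.

**Lemma 2.5** *Let $u_1,\dots,u_J\in\mathbb R^m$ with $\|u_1\|\ge1/2$ and $\|u_J\|\le1/4$. Then $|\langle u_j,u_i-u_j\rangle|>64c$ for some $i,j\le J$ with $i\le j+1$.*

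*Proof* Suppose not, and put $c_0=64c$ and $h=1/(8(m+1))$. Since

$$\|u_k\|^2-\|u_{k+1}\|^2=\langle u_k,u_k-u_{k+1}\rangle+\langle u_{k+1},u_k-u_{k+1}\rangle,$$

consecutive values of $\|u_k\|^2$ differ by at most $2c_0$. For $0\le l\le m+1$, let $y_l$ be the first $u_k$ with $\|u_k\|^2\le\frac14-lh$. Then $\|y_l\|^2$ is within $2c_0$ of $\frac14-lh$. So $\langle y_l,y_{l'}\rangle$ is within $3c_0$ of $\frac14-h\max\{l,l'\}$.

It follows that the Gram matrix of the $m+1$ vectors $y_{l-1}-y_l$ differs from $hI$ by at most $12c_0$ in each entry. Since $12c_0(m+1)<h$, it is invertible. This is impossible in $\mathbb R^m$. □

## 3 Mann type algorithm with perturbations

In Lemmas 3.1-3.4, $T$ is an averaged mapping on $\mathbb R^m$. Let $d,r>0$ and $x,y,z\in\mathbb R^m$, and put

$$s=(s_1,s_2,s_3,s_4):=\Bigl(\frac{y-x}r,\ \frac{z-x}r,\ \frac{Gy-Gx}d,\ \frac{Gz-Gx}d\Bigr).$$

We call $(x,y,z)$ a *$(d,r)$-triangle*, with *apex* $x$ and *shape* $s$, if

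$$\|s_1\|,\|s_2\|\le1,\qquad\|s_3\|,\|s_4\|\le3,\qquad|\langle s_1,s_4\rangle|\ge c.$$

Its *energy* and *weight* are

$$E:=q(x,y)+q(x,z)+q(y,z),\qquad w:=\frac{r^2d}{E}.$$

By (2.1), $E\ge\frac12\|Gz-Gx\|^2\ge c^2d^2/2$. Therefore

$$0<w\le\frac{2r^2}{c^2d}. \tag{3.1}$$

The supremum of an empty set of weights is taken to be $0$. We first show that the weights bound the length traveled at a speed comparable to $d$.

**Lemma 3.1** *Let $d,L>0$ and $J,N\in\mathbb N$. Let $\{x_n\}_{n\ge0}\subseteq\mathbb R^m$ and $v_n=x_n-x_{n+1}$. Assume that:*

(a) *$\|v_n\|\le d$ for all $n$, while $\|v_n\|\ge d/2$ and $\|x_n-x_{n+J}\|\le Jd/4$ for $n<N$;*

(b) *$\|(Gx_a-v_a)-(Gx_b-v_b)\|\le cd$ whenever $|a-b|\le J$;*

(c) *$\sum_{n\ge0}q(x_n,x_{n+k})\le Lk^2d^2$ for each $k\in\mathbb N$.*

*Let $\Lambda_K$ be the supremum of the weights of the $(d,Kd)$-triangles with apex in $\{x_0,\dots,x_{N-1}\}$. Then*

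$$Nd\le Jd+Lc^{-3}\sum_{K}\Lambda_K,$$

*where $K$ runs over the numbers $1,2,4,\dots$ smaller than $2J$.*

*Proof* Call an index $a$ *$K$-turning* if $(x_a,x_p,x_b)$ is a $(d,Kd)$-triangle for at least $4c^2K^2$ pairs $(p,b)$ with $|p-a|\le K$ and $|b-a|\le K$.

Fix $n<N$ and apply Lemma 2.5 to $u_k=(x_n-x_{n+k})/(kd)$. We obtain $i$ and $j$. Since $du_k$ is the mean of $v_n,\dots,v_{n+k-1}$, the numbers

$$\xi_{ab}:=\frac{|\langle x_n-x_{n+j},v_a-v_b\rangle|}{jd^2}\in[0,2]\qquad(n\le a<n+i,\ \ n\le b<n+j)$$

have mean greater than $64c$. Hence, for at least $16ci$ indices $a$, the mean over $b$ is at least $32c$. For each such $a$, at least $8cj$ indices $b$ satisfy $\xi_{ab}\ge16c$.

For such $a$ and $b$, one of the indices $p_0\in\{n,n+j\}$ satisfies $|\langle x_{p_0}-x_a,v_b-v_a\rangle|\ge8cjd^2$. There are at least $2cj$ integers $p\in[n,n+j]$ with $|p-p_0|\le2cj$, and each satisfies

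$$|\langle x_p-x_a,v_b-v_a\rangle|\ge4cjd^2.$$

Let $K$ be the power of two with $j\le K<2j$. The indices $a,b,p$ all lie in $[n,n+j]$. By (a) and (b), $(x_a,x_p,x_b)$ is a $(d,Kd)$-triangle. Since $8cj\cdot2cj\ge4c^2K^2$, the index $a$ is $K$-turning.

Thus every $n<N$ begins an interval of at most $J$ indices, of which a proportion of at least $16c$ are turning. Place such intervals one after another, starting at $0$, and drop the last one if it leaves $[0,N)$. If $N_K$ is the number of $K$-turning indices below $N$, we get

$$16c(N-J)\le\sum_KN_K. \tag{3.2}$$

Now sum $q(x_a,x_p)+q(x_a,x_b)+q(x_p,x_b)$ over all triples with $|p-a|,|b-a|\le K$. By (c), the sum is at most $(2K+1)^2\cdot6LK^2d^2\le54LK^4d^2$. If $N_K>0$, it is at least $N_K\cdot4c^2K^2\cdot K^2d^3/\Lambda_K$. So $N_Kd\le14Lc^{-2}\Lambda_K$, and (3.2) gives the conclusion. □

The next lemma is the central step. If the angular velocity $d/r$ changes while the shape is nearly constant, then either the apex travels far or the weight is small.

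**Lemma 3.2** *For each $\mu\in(0,1]$, there are $\sigma_\mu,C_\mu>0$, depending only on $\mu$ and $m$, with the following property. For $t\in[0,1]$, let a $(d(t),r(t))$-triangle with apex $x(t)$, shape $s(t)$ and weight at least $\lambda>0$ be given. Suppose that $d(\cdot)$ and $r(\cdot)$ are $C^1$ and*

$$|d'/d|\le1,\qquad|r'/r|\le1,\qquad|d'/d-r'/r|\ge\mu.$$

*Let $V$, $V_G$ and $\sigma$ be the total variations of $x(t)$, $Gx(t)$ and $s(t)$. If $\sigma\le\sigma_\mu$, then*

$$\lambda\le C_\mu\bigl(V+r(0)\bigr)\bigl(1+V_G/d(0)\bigr).$$

*Proof* Write $r=r(0)$ and $d=d(0)$. We may assume that $V,V_G<\infty$ and $\sigma\le1$. The ratios $r(t)/r$ and $d(t)/d$ lie in $[e^{-1},e]$.

Divide $[0,1]$ into $k$ equal intervals. On one of them, the three variations are at most $3V/k$, $3V_G/k$ and $3\sigma/k$. Let $(x,y,z)$ and $(x',y',z')$ be the triangles at its endpoints. Denote their parameters by $(d_1,r_1)$ and $(d_2,r_2)$, their shapes by $s$ and $s'$, and their energies by $E$ and $E'$. Put

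$$\Theta:=\max_a\|a'-a\|\cdot\max_a\|Ga'-Ga\|,$$

where $a$ runs over $x,y,z$ and $a'$ is the corresponding vertex. With an absolute constant $C$, we have

$$E,E'\le\frac{Cr^2d}\lambda,\qquad\Theta\le\frac{C(V+r)(V_G+d)}{k^2},\qquad|r_1d_2-r_2d_1|\ge\frac{\mu rd}{e^4k}. \tag{3.3}$$

Let $a,b\in\{x,y,z\}$. By definition, $|[a,a';b,b']|\le2\Theta$. By (2.2),

$$q(a,b')+q(a',b)\le E+E'+2\Theta.$$

Both terms on the left are nonnegative, so each satisfies this bound. Using (2.2) again,

$$|[x,y;x',z']|\le2(E+E'+2\Theta),\qquad|[x,y;x,z]|\le E. \tag{3.4}$$

On the other hand,

$$\begin{aligned}[x,y;x',z']&=r_1d_2\langle s_1,s_4'\rangle+r_2d_1\langle s_2',s_3\rangle\\&=(r_1d_2-r_2d_1)\langle s_1,s_4\rangle+\frac{r_2}{r_1}[x,y;x,z]\\&\quad+r_1d_2\langle s_1,s_4'-s_4\rangle+r_2d_1\langle s_2'-s_2,s_3\rangle.\end{aligned}$$

Since $|\langle s_1,s_4\rangle|\ge c$, it follows from (3.3) and (3.4) that

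$$\frac{\mu crd}k\le C_0\Bigl(\frac{r^2d}\lambda+\frac{\sigma rd}k+\frac{(V+r)(V_G+d)}{k^2}\Bigr)$$

with an absolute constant $C_0\ge1$. Choose

$$\sigma_\mu=\frac{\mu c}{3C_0},\qquad k=\Bigl\lceil\frac{3C_0(V+r)(V_G+d)}{\mu crd}\Bigr\rceil.$$

Then the second and third terms on the right each contribute at most one third of the left side. Hence $\lambda\le3C_0rk/(\mu c)$, which is the assertion with $C_\mu=18C_0^2/(\mu c)^2$. □

We apply Lemma 3.2 twice, first varying $r$ and then varying $d$. For a set $S$, write $S_d:=\{x\in S:\|Gx\|\le d\}$.

**Lemma 3.3** *Let $T$ and $S\subseteq\mathbb R^m$ be definable. There is a constant $C$, depending only on $T$ and $S$, with the following property. Let $d>0$ and let $D$ be a closed ball of radius $R$. Let $\Lambda(r)$ be the supremum of the weights of the $(d,r)$-triangles with apex in $D\cap S_d$. Then each nonempty set $\mathcal R\subseteq\{d,2d,4d,\dots\}\cap(0,R]$ satisfies*

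$$\sum_{r\in\mathcal R}\Lambda(r)\le C\Bigl(R+\max_{r\in\mathcal R}\Lambda(r)\Bigr).$$

*Proof* Where $\Lambda(r)>0$, select such a triangle with weight at least $\Lambda(r)/2$, definably in $r$, $d$, $R$ and the center of $D$. Let $x(r)$ be its apex and $s(r)$ its shape. In this proof, all bounds are independent of $d$ and $D$.

By Lemma 2.3(ii), the set $\{\Lambda>0\}$ splits into boundedly many points and intervals. On each interval, $\Lambda$ and all coordinates of $x$, $Gx$ and $s$ are monotone. Among the $r\in\mathcal R$ with $\Lambda(r)>0$, set aside those for which $[r/2,2r]$ is not contained in one such interval. Their number is bounded.

For the other $r$, let $V(r)$, $V_G(r)$ and $\sigma(r)$ be the variations of $x$, $Gx$ and $s$ on $[r/2,2r]$. These intervals have bounded overlap. Since $x\in D$, $\|Gx\|\le d$ and $s$ is bounded,

$$\sum_rV(r)\le CR,\qquad V_G(r)\le Cd,\qquad\sum_r\sigma(r)\le C.$$

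Put $\mu=\log2$, and also set aside the boundedly many $r$ with $\sigma(r)>\sigma_\mu$.

For each remaining $r$, we have $\Lambda\ge\Lambda(r)$ on $[r,2r]$ or on $[r/2,r]$. Lemma 3.2, with $d(t)=d$ and $r(t)=2^{\pm t}r$, gives $\Lambda(r)\le C(V(r)+r)$. These terms add up to at most a constant times $R$. Each term set aside is at most $\max_{\mathcal R}\Lambda$. □

**Lemma 3.4** *Let $T$ be definable. For small $d>0$, let $\mathcal F_d$ be a nonempty set of $(d,r)$-triangles, where $r\le R(d)$ may vary within $\mathcal F_d$. Suppose that the family $\{\mathcal F_d\}$ is definable, and let $\Lambda^*(d)$ be the supremum of the weights in $\mathcal F_d$. Then there is a definable curve $\gamma$, with $\gamma(d)$ the apex of a member of $\mathcal F_d$, such that the following holds. If*

$$W(d):=\bigl(\|\gamma(2d)-\gamma(d)\|+R(d)\bigr)\Bigl(1+\frac{\|G\gamma(2d)-G\gamma(d)\|}d\Bigr)$$

*tends to $0$ as $d\downarrow0$, then $\Lambda^*(d)=O(d^\theta+W(d))$ for each $\theta\in(0,1)$.*

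*Proof* By (3.1), $\Lambda^*(d)<\infty$. Select definably a $(d,r(d))$-triangle in $\mathcal F_d$ with weight $w(d)\ge\Lambda^*(d)/2$, and let $\gamma(d)$ be its apex. Suppose that $W(d)\to0$, so that $r(d)\to0$.

The definable function $d\,r'(d)/r(d)$ has a limit $\nu\in[-\infty,\infty]$ at $0$. By l'Hôpital's rule, $\log r(d)/\log d\to\nu$. Hence $\nu\ge0$.

Case 1: $\nu\ge1$. Then $r(d)^2\le d^{1+\theta}$ for small $d$, and (3.1) gives $w(d)=O(d^\theta)$.

Case 2: $\nu<1$. Near $0$, the function $w$ and all coordinates of $\gamma$, $G\gamma$ and the shape are monotone. The shape is bounded, so its variation on $[d,2d]$ tends to $0$. The variations of $\gamma$ and $G\gamma$ on $[d,2d]$ are at most $\sqrt m$ times the distances between their end values. For small $d$, Lemma 3.2 applies with $d(t)=2^td$ and $\mu=\frac12(1-\nu)\log2$. It gives

$$\min\{w(d),w(2d)\}\le CW(d).$$

Since $w$ is positive and monotone and $W(d)\to0$, the function $w$ is nondecreasing near $0$. So $w(d)\le CW(d)$. □

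We can now prove the main result.

**Theorem 3.1** *Let $T:\mathbb R^m\to\mathbb R^m$ be a definable averaged mapping with $\operatorname{Fix}(T)\ne\emptyset$. Let $X\subseteq\mathbb R^m$ be nonempty and bounded, and put*

$$\delta_n:=\sup_{x\in X}\|T^{n+1}x-T^nx\|.$$

(i) *We have $\sum_n\delta_n<\infty$ and $\delta_n=o(1/n)$. In particular, every orbit of $T$ has finite length.*

(ii) *If $T$ is semialgebraic, then $\delta_n=O(n^{-1-\kappa})$ for some $\kappa>0$ depending on $T$ and $X$.*

(iii) *Let $x_n=T^nx_0\to\bar x$. Suppose that $\operatorname{dist}(x,\operatorname{Fix}(T))\le M\|x-Tx\|^\theta$ for all $x$ near $\bar x$, where $0<\theta<1$. Then*

$$\|x_{n+1}-x_n\|=O\bigl(n^{-1/(1-\theta)}\bigr),\qquad\|x_n-\bar x\|\le\sum_{k\ge n}\|x_{k+1}-x_k\|=O\bigl(n^{-\theta/(1-\theta)}\bigr).$$

*Proof* Let $S$ be a compact definable set that contains a fixed point. For $d>0$, let $N(d)$ be the largest number of indices $n$ with $d/2<\|Gx_n\|\le d$ in an orbit $\{x_n\}\subseteq S$. By Lemma 2.1, $N(d)\le Cd^{-2}$. In particular, $N(d)=0$ for large $d$. We first estimate $N(d)$ for small $d$.

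Let $\varepsilon\le1/8$ be a power of $1/2$, to be fixed below, and put

$$h(d):=d+\max_{x\in S_d}\operatorname{dist}(x,S_{\varepsilon d}).$$

Select definably a maximizer $\gamma_1(d)\in S_d$. Since $\gamma_1(\varepsilon d)\in S_{\varepsilon d}$,

$$h(d)\le d+\|\gamma_1(d)-\gamma_1(\varepsilon d)\|. \tag{3.5}$$

Let $x\in S_d$, and let $y$ be a nearest point to $x$ in $S_{\varepsilon d}$. Then

$$\|T^kx-x\|\le2\|x-y\|+\|T^ky-y\|\le2h(d)+k\varepsilon d. \tag{3.6}$$

Suppose that $N=N(d)\ge1$, and take an orbit that attains this number. The $N$ indices are consecutive. Discard the earlier points and number these indices $0,\dots,N-1$. Put $J=\lceil16h(d)/d\rceil$, so that $Jd\le17h(d)$.

Condition (a) of Lemma 3.1 follows from Lemma 2.1 and (3.6). Condition (b) holds because $Gx_n=v_n$. Summing (2.1) along the orbit gives

$$2(1-\alpha)\sum_{n\ge0}q(x_n,x_{n+k})\le\|x_0-x_k\|^2\le k^2d^2,$$

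which is (c). By (3.6), the points $x_0,\dots,x_{N-1}$ lie in the ball with center $x_0$ and radius $R=34h(d)+\varepsilon Nd$.

Let $\mathcal F_d$ consist of all $(d,r)$-triangles with apex in $S_d$ and $r\le34h(d)$. Let $\Lambda^*(d)$ be the supremum of their weights. Lemmas 3.1 and 3.3 give

$$Nd\le C_1\bigl(h(d)+\varepsilon Nd+\Lambda^*(d)\bigr),$$

where $C_1$ depends only on $T$ and $S$. Fix $\varepsilon\le1/(2C_1)$. Then

$$dN(d)\le2C_1\bigl(h(d)+\Lambda^*(d)\bigr). \tag{3.7}$$

By definability, $\mathcal F_d$ is either empty for all small $d$ or nonempty for all small $d$. In the first case, put $\gamma_2=\gamma_1$. In the second case, let $\gamma_2$ be the curve from Lemma 3.4. Then $\gamma_2(d)\in S_d$, so $\|G\gamma_2(2d)-G\gamma_2(d)\|\le3d$. Bounded definable curves have limits at $0$, so (3.5) shows that $W(d)\to0$. In both cases, (3.5), (3.7) and Lemma 3.4 yield, for each $\theta\in(0,1)$,

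$$dN(d)=O\bigl(d^\theta+\|\gamma_1(d)-\gamma_1(\varepsilon d)\|+\|\gamma_2(2d)-\gamma_2(d)\|\bigr)\quad\text{as }d\downarrow0. \tag{3.8}$$

(i) Let $S\supseteq X$ be a closed ball centered at a fixed point. It contains every orbit that starts in $X$. The coordinates of $\gamma_1$ and $\gamma_2$ are bounded, and monotone near $0$. So (3.8) gives $\sum_{j\in\mathbb Z}2^{-j}N(2^{-j})<\infty$. Residuals are nonincreasing along orbits, so

$$\#\{n\ge0:\delta_n>2^{-j-1}\}\le\sum_{i\le j}N(2^{-i}). \tag{3.9}$$

Consequently,

$$\sum_n\delta_n\le\sum_j2^{-j}\sum_{i\le j}N(2^{-i})=2\sum_i2^{-i}N(2^{-i})<\infty.$$

Since $\{\delta_n\}$ is nonincreasing, $n\delta_n\to0$.

(ii) Use the same $S$ and the semialgebraic structure. The curves $\gamma_i$ extend continuously to $0$. By Lemma 2.4, $\|\gamma_i(d)-\gamma_i(0)\|=O(d^\theta)$ for some $\theta\in(0,1)$. Then (3.8) gives $N(d)=O(d^{\theta-1})$, and (3.9) gives $\delta_n=O(n^{-1/(1-\theta)})$.

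(iii) Choose $\eta>0$ such that the error bound holds for $\|x-\bar x\|\le\eta$, and let

$$S=\bigl\{x:\|x-\bar x\|\le\min\{\eta,\,2\operatorname{dist}(x,\operatorname{Fix}(T))\}\bigr\}.$$

For each fixed point $p$, we have $\|\bar x-p\|\le\|x_n-p\|$, and hence $\|x_n-\bar x\|\le2\|x_n-p\|$. So $S$ contains $\bar x$ and a tail of the orbit. Every point of $S_d$ lies within $2Md^\theta$ of $\bar x$. By (3.8), $N(d)=O(d^{\theta-1})$. Counting as in (3.9) gives the first estimate, and summing it gives the second. □

For (SFVIP), we obtain the following result. Iteration (1.1) is the case $b=0$ and $e_n=0$.

**Theorem 3.2** *Let $B_1$ and $B_2$ be definable maximal monotone mappings on Euclidean spaces, and suppose that $\Omega\ne\emptyset$. Let $\beta,\rho>0$, $\rho\|A\|^2<2$ and $0\le b<1$. Put $T=bI+(1-b)J_\beta^{B_1}U$, with $U$ as in Lemma 2.2, and let*

$$x_{n+1}=Tx_n+e_n,\qquad n\in\mathbb N.$$

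(i) *If $\sum_nn\|e_n\|<\infty$, then $\{x_n\}$ has finite length and converges to some $\bar x\in\Omega$.*

(ii) *If $e_n=0$ for all $n$, then Theorem 3.1 applies to $\{x_n\}$, and*

$$\|x_n-J_\beta^{B_1}x_n\|+\|Ax_n-J_\beta^{B_2}Ax_n\|=o(n^{-1/2}).$$

*If $B_1$ and $B_2$ are semialgebraic, this sum is $O(n^{-1/2-\kappa})$ for some $\kappa>0$.*

*Proof* By Lemmas 2.1 and 2.2, $T$ is averaged and $\operatorname{Fix}(T)=\Omega$. It is also definable.

(i) Since $\sum_n\|e_n\|<\infty$, the set $X=\{x_n:n\in\mathbb N\}$ is bounded. For $k=\lceil n/2\rceil$, we have $\|x_n-T^{n-k}x_k\|\le\sum_{i=k}^{n-1}\|e_i\|$. Hence

$$\|Gx_n\|\le\delta_{n-k}+2\sum_{i=k}^{n-1}\|e_i\|.$$

Each $e_i$ occurs for $i$ values of $n$. By Theorem 3.1(i), $\sum_n\|Gx_n\|<\infty$, and the assertion follows.

(ii) Put $t_n=\|x_n-J_\beta^{B_1}Ux_n\|=\|Gx_n\|/(1-b)$. By (2.3) with $p=\bar x$,

$$\rho(2-\rho\|A\|^2)\|Ax_n-J_\beta^{B_2}Ax_n\|^2\le2t_n\|x_n-\bar x\|.$$

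Moreover, $\|x_n-J_\beta^{B_1}x_n\|\le t_n+\rho\|A\|\,\|Ax_n-J_\beta^{B_2}Ax_n\|$. Now apply Theorem 3.1(i) and (ii). □

The following examples are instances of (1.1) with $B_1=B$, $B_2=0$ and $\beta=1$. In both, $0<\theta<1$ and $p=1/\theta$.

**Example 3.1** Let $Bx=\operatorname{sgn}(x)|x|^p$ on $\mathbb R$. It is definable in a structure containing the exponential function, and it is semialgebraic for rational $\theta$. The mapping $T=J_1^B$ satisfies the error bound with exponent $\theta$ near $0$.

For $x_1>0$, we have $x_n=x_{n+1}+x_{n+1}^p$ and $x_n\downarrow0$. So $x_{n+1}^{1-p}-x_n^{1-p}\to p-1$. Thus $x_n$ has exact order $n^{-\theta/(1-\theta)}$, and $x_n-x_{n+1}$ has exact order $n^{-1/(1-\theta)}$. Both exponents in Theorem 3.1(iii) are therefore optimal, and no single $\kappa$ works for all $T$ in (ii).

**Example 3.2** We show that definability cannot be omitted. Choose $r_k\downarrow0$ such that $\omega_k=r_k^{p-1}$ and $s_k=\omega_kr_k$ satisfy

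$$\omega_1\le1/16,\qquad\omega_{k+1}\le\omega_k/2,\qquad2r_{k+1}\le s_k.$$

For $k\ge1$ and $t\ge0$, put

$$g_k(t)=2\omega_k\min\{(t-s_k)^+,3s_k\},\qquad h_k(t)=\omega_k\min\{2(t-2s_k)^+,t\}.$$

Let $g_0$ be the continuous function that equals $t^p$ outside the intervals $(4s_k,2r_k)$, is constant on each $[4s_k,r_k]$, and is affine on each $[r_k,2r_k]$. Put $g=\sum_{k\ge0}g_k$ and $h=\sum_{k\ge1}h_k$. On $\mathbb C=\mathbb R^2$, define

$$Bz=\bigl(g(|z|)+ih(|z|)\bigr)\frac z{|z|},\qquad B0=0.$$

The field given by $g_0$ is the gradient of a convex function. The field given by $(g_k,h_k)$ is Lipschitz. In the polar frame, the symmetric part of its Jacobian has diagonal entries $g_k'$ and $g_k/t$, and off-diagonal entry $(h_k'-h_k/t)/2$. The diagonal entries are nonnegative. The off-diagonal entry vanishes unless $2s_k<t<4s_k$. There it lies in $[0,\omega_k]$, while both diagonal entries are at least $\omega_k$. Hence $B$ is monotone. Being continuous, it is maximal monotone.

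On $(4s_k,2r_k)$, we have $h(t)\ge\omega_kt\ge2^{1-p}t^p$. Elsewhere, $g(t)\ge t^p$. So $T=J_1^B$ has the unique fixed point $0$, and it satisfies the error bound with exponent $\theta$ on bounded sets.

Every nonzero orbit tends to $0$ and satisfies $|x_n|=\psi(|x_{n+1}|)$, where $\psi(t)=\sqrt{(t+g(t))^2+h(t)^2}$ is increasing. For $t\in[r_k/4,r_k]$,

$$g(t)\le16\omega_k^2r_k,\qquad\omega_kt\le h(t)\le2\omega_kt,\qquad\psi(t)\le t+18\omega_k^2r_k.$$

Let $k$ be large, and let $n_k$ be the last index with $|x_n|\ge r_k/4$. Going backward from $n_k$, we find at least $\lfloor1/(24\omega_k^2)\rfloor$ indices with $|x_n|\in[r_k/4,r_k]$. For each of them, $|x_{n-1}-x_n|=|Bx_n|\ge\omega_kr_k/4$.

Since $r_k=\omega_k^{\theta/(1-\theta)}$, there is $c'>0$ such that

$$|x_{n_k}|\ge c'n_k^{-\theta/(2(1-\theta))}.$$

Thus (1.4) is optimal without definability. Moreover, the length of these steps is at least a constant times $r_k/\omega_k=r_k^{2-p}$. So the orbit has infinite length when $\theta\le1/2$.

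## 4 Halpern-Mann type algorithm and regularized method

An anchored sequence is not an orbit of one mapping, but Lemmas 3.1 and 3.4 still apply to it.

**Theorem 4.1** *Let $T:\mathbb R^m\to\mathbb R^m$ be a semialgebraic averaged mapping with $\operatorname{Fix}(T)\ne\emptyset$. Let $u\in\mathbb R^m$, and let $\bar x=P_{\operatorname{Fix}(T)}u$ be its metric projection. Suppose that, for all large $n$,*

$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}Tx_n.$$

*Then $x_n\to\bar x$ and $\|x_{n+1}-x_n\|=O(n^{-1-\kappa})$ for some $\kappa>0$. In particular, $\{x_n\}$ has finite length, and $n(x_n-Tx_n)\to u-\bar x$.*

*Proof* After a translation, $u=0$. All indices below are large. The sequence is bounded, since $\|x_{n+1}-\bar x\|\le\max\{\|\bar x\|,\|x_n-\bar x\|\}$. With $v_n=x_n-x_{n+1}$, we have

$$Tx_n=\Bigl(1+\frac1n\Bigr)x_{n+1},\qquad Gx_n=v_n-\frac{x_{n+1}}n. \tag{4.1}$$

Step 1: a preliminary rate. By (4.1),

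$$(n+2)v_{n+1}=(n+1)(Tx_n-Tx_{n+1})-x_{n+1}/n.$$

So $\|v_n\|$ and $\|Gx_n\|$ are $O(n^{-1}\log n)$. By Lemma 2.4, $\operatorname{dist}(x_n,\operatorname{Fix}(T))=O(n^{-6\kappa})$ for some rational $\kappa\in(0,1/6)$. The characterization of the projection gives $\langle-\bar x,x_n-\bar x\rangle\le\|\bar x\|\operatorname{dist}(x_n,\operatorname{Fix}(T))$. From $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we get

$$(n+1)\|x_{n+1}-\bar x\|^2\le n\|x_n-\bar x\|^2+2\langle-\bar x,x_{n+1}-\bar x\rangle.$$

Summing gives a constant $M>0$ with

$$\|x_n-\bar x\|\le Mn^{-3\kappa}. \tag{4.2}$$

Step 2: an energy estimate. Fix $k\in\mathbb N$, and put

$$f_n=\|x_{n+1}\|^2-\|\bar x\|^2,\qquad g_n=\frac1n-\frac1{n+k}.$$

Use (4.1) and the identity $2\langle x-y,ax-by\rangle=(a+b)\|x-y\|^2+(a-b)(\|x\|^2-\|y\|^2)$. They give

$$\|Tx_n-Tx_{n+k}\|^2\ge\|x_{n+1}-x_{n+k+1}\|^2-g_n(f_{n+k}-f_n).$$

By (4.2) and telescoping, the sums $\sum_{n=s}^t(f_{n+k}-f_n)$ are at most $Cks^{-3\kappa}$ in absolute value. The sequence $\{g_n\}$ is positive and decreasing, with $g_s\le k/s^2$. So (2.1) and summation by parts give, for $t\ge s$,

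$$2(1-\alpha)\sum_{n=s}^{t-1}q(x_n,x_{n+k})+\|x_t-x_{t+k}\|^2\le\|x_s-x_{s+k}\|^2+Ck^2s^{-2-3\kappa}. \tag{4.3}$$

Step 3: the speed halves quickly. Put $D_s=\sup_{n\ge s}\|v_n\|$ and $d=\max\{D_s,s^{-1-\kappa}\}$. We claim that, for large $s$, some $n\in[s,5s/4]$ satisfies $\|v_n\|<d/2$.

Suppose not. Apply Lemma 3.1 to $\{x_{s+n}\}_{n\ge0}$ with $N=\lfloor s/4\rfloor+1$ and $J=\lceil8Ms^{-3\kappa}/d\rceil$. Since $d=O(s^{-1}\log s)$, we have $Jd=O(s^{-3\kappa})$ and $J=O(s^{1-2\kappa})$. Condition (a) follows from (4.2). For $a,b\ge s$ with $|a-b|\le J$,

$$\Bigl\|\frac{x_{a+1}}a-\frac{x_{b+1}}b\Bigr\|\le\frac{Jd}s+\frac{CJ}{s^2}=O(s^{-\kappa})\,d.$$

So (b) holds by (4.1). Condition (c) holds with $L=1/(1-\alpha)$ by (4.3).

Put $\tau=1/(1+\kappa)$, so that $1/s\le d^\tau$. There is a constant $C_2$, independent of $s$, such that every $(d,r)$-triangle counted in Lemma 3.1, with apex $x$, satisfies

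$$r\le C_2d^{3\kappa\tau},\qquad\|x-\bar x\|\le C_2d^{3\kappa\tau},\qquad\|Gx\|\le C_2d^\tau.$$

These conditions define a semialgebraic family $\mathcal F_d$. If it is nonempty for small $d$, then in Lemma 3.4 we have $W(d)=O(d^{3\kappa\tau+\tau-1})=O(d^{2\kappa\tau})$. In either case, its weights are $O(d^{2\kappa\tau})$. Since $d\ge s^{-1/\tau}$, Lemma 3.1 yields

$$s/4\le J+Cd^{2\kappa\tau-1}\log(2J)=O(s^{1-\kappa}\log s).$$

This is false for large $s$, and the claim is proved.

Step 4: conclusion. Put $s'=\lceil5s/4\rceil$. The claim and (4.3) with $k=1$ give

$$D_{s'}^2\le d^2/4+Cs^{-2-3\kappa}\le(3d/5)^2.$$

Since $\frac35(s'/s)^{1+\kappa}\le1$ for large $s$,

$$(s')^{1+\kappa}D_{s'}\le\max\{s^{1+\kappa}D_s,1\}.$$

Iterating this inequality, and using that $D_s$ is nonincreasing, we obtain $D_s=O(s^{-1-\kappa})$. The last assertion of the theorem follows from (4.1). □

**Theorem 4.2** *Let $B_1$ and $B_2$ be semialgebraic maximal monotone mappings on Euclidean spaces, and suppose that $\Omega\ne\emptyset$. Let $\beta_n=\beta>0$, $\rho>0$, $\rho\|A\|^2<2$ and $0\le b<1$. Assume one of the following:*

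(i) *$\{x_n\}$ is given by (1.2) with $a_n=\frac1{n+1}$, $b_n=\frac{bn}{n+1}$, $c_n=\frac{(1-b)n}{n+1}$ and $\rho_n=\rho$;*

(ii) *$\{x_n\}$ is given by (1.3) with $a_n=\frac1{\rho n}$ and $\rho_n=\frac{\rho n}{n+1}$.*

*Then $\|x_{n+1}-x_n\|=O(n^{-1-\kappa})$ for some $\kappa>0$, so $\{x_n\}$ has finite length. Its limit is $P_\Omega u$ in case (i) and $P_\Omega0$ in case (ii).*

*Proof* In case (i), apply Theorem 4.1 to $bI+(1-b)J_\beta^{B_1}U$.

In case (ii), put $y_{n+1}=\frac n{n+1}Ux_n$. Then $x_{n+1}=J_\beta^{B_1}y_{n+1}$, and $y_{n+1}=\frac n{n+1}UJ_\beta^{B_1}y_n$ for $n\ge2$. By Lemma 2.2 and Theorem 4.1, the conclusion holds for $\{y_n\}$. It passes to $\{x_n\}$ because $J_\beta^{B_1}$ is nonexpansive and fixes each point of $\Omega$. □

## 5 Applications: splitting, semidefinite programs and cyclic projections

For (SFP), and more generally when $B_1$ and $B_2$ are subdifferentials, (1.1) is a proximal gradient method and the approach of [16] is available. We give three applications in which no gradient structure is assumed.

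The Douglas-Rachford mapping of two maximal monotone mappings is averaged, and it has a fixed point when their sum has a zero [26]. So Theorem 3.1 gives the following result.

**Theorem 5.1** *Let $B_1$ and $B_2$ be definable maximal monotone mappings on $\mathbb R^m$ such that $B_1+B_2$ has a zero. Let $\beta>0$ and*

$$y_n=J_\beta^{B_1}x_n,\qquad z_n=J_\beta^{B_2}(2y_n-x_n),\qquad x_{n+1}=x_n+z_n-y_n.$$

*Then all three sequences have finite length, and $\|y_n-z_n\|=o(1/n)$. If $B_1$ and $B_2$ are semialgebraic, then $\|y_n-z_n\|=O(n^{-1-\kappa})$ for some $\kappa>0$.*

Next, consider the space of real symmetric matrices of a given size, with the trace inner product. Let $\mathcal K$ be the positive semidefinite cone, $\mathcal L$ an affine subspace with direction space $\mathcal L_0$, and $F$ a symmetric matrix. A semidefinite program reads

$$\text{(SDP)}\quad\text{Minimize }\langle F,X\rangle\text{ subject to }X\in\mathcal K\cap\mathcal L.$$

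A *primal-dual solution* is a pair $X\in\mathcal K\cap\mathcal L$, $S\in\mathcal K\cap(F+\mathcal L_0^\perp)$ with $\langle X,S\rangle=0$.

**Theorem 5.2** *Suppose that* (SDP) *has a primal-dual solution. For any symmetric $Z_1$, let*

$$X_n=P_{\mathcal K}Z_n,\quad S_n=X_n-Z_n,\quad Y_n=P_{\mathcal L}(X_n+S_n-F),\quad Z_{n+1}=Z_n+Y_n-X_n.$$

*Then $X_n,S_n\in\mathcal K$ and $\langle X_n,S_n\rangle=0$. The sequence $\{(X_n,S_n)\}$ has finite length and converges to a primal-dual solution. Moreover, for some $\kappa>0$,*

$$\operatorname{dist}(X_n,\mathcal L)+\operatorname{dist}(S_n,F+\mathcal L_0^\perp)=O(n^{-1-\kappa}).$$

*Proof* The first assertion follows from the spectral decomposition of $Z_n$. Apply Theorem 5.1 with $\beta=1$, $B_1=N_{\mathcal K}$ and $B_2=F+N_{\mathcal L}$, where $N_{\mathcal K}$ and $N_{\mathcal L}$ are the normal cone mappings. Both are semialgebraic. A primal-dual solution $(X,S)$ gives $-S\in B_1X$ and $S\in B_2X$, so $B_1+B_2$ has a zero.

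We have $Y_n\in\mathcal L$ and $X_n+S_n-F-Y_n\in\mathcal L_0^\perp$. So both distances are at most $\|X_n-Y_n\|$. Passing to the limit shows that the limit is a primal-dual solution. □

**Remark 5.1** Theorem 5.2 requires no Slater condition, strict complementarity or nondegeneracy. The exponent $\kappa$ and the implied constant depend on the program and on $Z_1$.

Finally, the limit cycles of periodic projections onto three or more convex sets admit no general variational characterization [27]. Theorem 3.1 still applies to them.

**Theorem 5.3** *Let $C_1,\dots,C_k\subseteq\mathbb R^m$ be nonempty closed convex semialgebraic sets. Suppose that they have a common point or that one of them is bounded. Then the sequence $x_{n+1}=P_{C_k}\cdots P_{C_1}x_n$ has finite length, and $\|x_{n+1}-x_n\|=O(n^{-1-\kappa})$ for some $\kappa>0$.*

*Proof* The composition is averaged and semialgebraic. It fixes every common point of the sets. If one set is bounded, the composition has bounded range, so it has a fixed point by Brouwer's theorem. Apply Theorem 3.1(ii). □
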